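# A Short Proof of the Optimal Sensitivity Formulas for Linear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grcar's sensitivity analysis of linear least squares treats perturbations of the coefficient matrix. Under a nonsingularity hypothesis it gives two asymptotic formulas for the Frobenius norm of the optimal backward error. For full column rank problems with nonzero right side it gives the Frobenius condition number exactly, and the spectral condition number within a factor of √2. All of these results are proved here from one identity and one explicit perturbation. The argument uses the normal equations, orthogonal projection, and the Cauchy–Schwarz inequality. It needs no derivatives, no sensitivity theory for optimization problems, and no exact formula for the backward error.

**Keywords:** backward errors, condition numbers, Karlson–Waldén estimate, linear least squares.

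**MSC:** primary 65F20, secondary 65F35, 65G99.

## 1 Introduction

**Two Measures of Sensitivity** A condition number tells how far a solution can move when the data change. An optimal backward error tells how far the data must move to produce a given solution. Grcar [6] evaluated both for the real linear least squares problem

$$\min_u \|b-Au\| \tag{LS}$$

with respect to changes in $A$. His main result has two halves, which are recalled next. Throughout, $x_0$ is a solution with residual $r_0=b-Ax_0$, and $x=x_0+\delta x$ is an approximation with residual $r=b-Ax$. Vector norms are Euclidean.

**Optimal Backward Errors** Let $\mu(x)$ be the least Frobenius norm of a change to $A$ that makes $x$ a solution. If $\|r_0\|^2I+\|x_0\|^2A^tA$ is nonsingular, then as $x\to x_0$ [6, thms. 4.2, 4.4],

$$\mu(x)\simeq\big\|(\|r_0\|^2I+\|x_0\|^2A^tA)^{-1/2}A^tr\big\|\simeq\big\|(\|r\|^2I+\|x\|^2A^tA)^{-1/2}A^tr\big\|. \tag{1}$$

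For the second expression Grcar also assumes that $A$, $r_0$, and $x_0$ are nonzero. That assumption is not needed here.

**Condition Numbers** If $A$ has full column rank and $b\ne0$, then the absolute condition numbers for the Frobenius and spectral norms satisfy [6, thm. 5.1]

$$\chi_F=\left(\frac{\|r_0\|^2}{\sigma_{\min}^4}+\frac{\|x_0\|^2}{\sigma_{\min}^2}\right)^{1/2}\le\chi_2\le\frac{\|r_0\|}{\sigma_{\min}^2}+\frac{\|x_0\|}{\sigma_{\min}}, \tag{2}$$

where $\sigma_{\min}$ is the smallest singular value of $A$.

**The Simplification** The harder half is (1). The earlier proofs known to me rest either on a differential theory of metric projections or on the exact solution of the backward error problem. The proof below places $\mu(x)$ directly between two values of one expression,

$$\big\|(\rho^2I+\|x\|^2A^tA)^{-1/2}A^tr\big\|\qquad\text{at }\rho=\|r\|\text{ and at }\rho=\|r_0\|,$$

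whenever both matrices are nonsingular. The choice $\rho=\|r_0\|$ is what shortens the argument. With it, the upper bound reduces to the fact that no residual is shorter than $r_0$.

Letting $x\to x_0$ then gives (1), and moving $x$ along a singular vector gives the value of $\chi_F$. Consistent problems, rank deficient problems, and zero solutions need no separate treatment wherever the hypotheses allow them.

**Plan of This Paper** Section 2 fixes the definitions and Section 3 derives the identity. Sections 4 and 5 prove (1) and (2), each after a review of earlier work. No proof uses any of the results reviewed. Section 6 compares the arguments.

## 2 Numerical Analysis Background

Let $A$ be an $m\times n$ matrix. The solutions of (LS) are characterized by the normal equations $A^tr_0=0$. Since $r=r_0-A\,\delta x$, it follows that

$$A^tr=-A^tA\,\delta x. \tag{3}$$

A matrix $E$ is a *backward error* for $x$ if $x$ minimizes $\|b-(A+E)u\|$, that is, if

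$$(A+E)^t(r-Ex)=0. \tag{4}$$

These matrices form a closed set that contains $-A$, so $\mu(x)=\min\|E\|_F$ is attained.

Nonnegative functions are *asymptotically equal* at $x_0$, written $f\simeq g$, if for each $\epsilon>0$ the inequalities $(1-\epsilon)g\le f\le(1+\epsilon)g$ hold on some neighborhood of $x_0$. This is an equivalence relation, and it is the one used in [6].

If $A$ has full column rank, then so does $A+E$ for small $E$. Equation (4) is then a nonsingular linear system for $x$, and its solution $x(E)$ depends continuously on $E$. The *absolute* and *relative condition numbers* are

$$\chi_p=\limsup_{E\to0}\frac{\|x(E)-x_0\|}{\|E\|_p},\qquad \chi_p^{(\mathrm{rel})}=\frac{\|A\|_p}{\|x_0\|}\,\chi_p,\qquad p=2\text{ or }F,$$

where the second requires $x_0\neq0$.

## 3 Pertinent Linear Algebra

The orthogonal projection onto the span of a vector $s$ is $S=ss^t/\|s\|^2$, or $S=0$ when $s=0$. For any orthogonal projection $S$, the Pythagorean theorem applied to each column of $E$ gives

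$$\|E\|_F^2=\|SE\|_F^2+\|(I-S)E\|_F^2. \tag{5}$$

**Lemma 3.1 (Projection Form of the Normal Equations)** *A matrix $E$ is a backward error for $x$ if and only if some orthogonal projection $S$ satisfies*

$$S(A+E)=0\qquad\text{and}\qquad(I-S)(r-Ex)=0. \tag{6}$$

*In that case,*

$$A^tr=A^t(I-S)Ex-E^tSr. \tag{7}$$

*Proof.* If (4) holds, then the projection onto the span of $r-Ex$ satisfies (6). Conversely, (6) implies $(A+E)^t(r-Ex)=(A+E)^tS(r-Ex)=0$.

For (7), write $A^tr=A^t(I-S)r+A^tSr$ and substitute $(I-S)r=(I-S)Ex$ and $A^tS=-E^tS$. ∎

## 4 Optimal Backward Errors for Least Squares

### 4.1 Literature on Optimal Backward Error

It is convenient to name the expression that occurs in (1). Let

$$M(\rho,\xi)=\rho^2I+\xi^2A^tA,\qquad \nu(\rho,\xi)=\big\|M(\rho,\xi)^{-1/2}A^tr\big\|,$$

where $\nu$ is defined when $M$ is nonsingular. Note that $\nu$ also depends on $x$ through $r$. The formulas in this survey assume nonzero denominators. The accounts of [4], [9], and [14] follow the summary in [10].

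1. Stewart (1977) [13] gave two backward errors of rank one. The first, $-rr^tA/\|r\|^2$, makes the columns orthogonal to the residual. The second changes the residual and shows that $\mu(x)\le\|r-r_0\|/\|x\|$.

2. Waldén, Karlson, and Sun (1995) [15] found $\mu(x)$ exactly in terms of the least eigenvalue of $AA^t-rr^t/\|x\|^2$. The description of backward errors by projections, of which (6) is an elementary form, comes from their work and from Sun's [14].

3. Karlson and Waldén (1997) [11] introduced the estimate $\nu(\|r\|,\|x\|)$ and proved that a constant multiple of it is a lower bound. The test vector $y$ in Part 1 below is theirs. Gu (1999) [8] proved that $\|r\|/\|r_0\|$ times the estimate is an upper bound.

4. Grcar (2003) [6] proved (1) by linearizing the constraint (4). The linearization is justified by a theorem on metric projections from a separate report [5].

5. Gratton, Jiránek, and Titley-Peloquin (2012) [4] proved that $1\le\mu(x)/\nu(\|r\|,\|x\|)\le\sqrt2$, with a sharper asymptotic bound. They also obtained the fixed point equation $\mu(x)=\nu(\rho,\|x\|)$, where $\rho^2=\|r\|^2-\|x\|^2\mu(x)^2$.

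6. Hallman (2020) [9] extended the factor $\sqrt2$ to several right sides. He also characterized the estimate as the least norm of a solution to a linear equation like (7). Part 1 below is the Cauchy–Schwarz form of that observation.

7. Hallman (2026) [10] derived a variational formula for $\mu(x)$ by indefinite linear algebra. In [10, sec. 5.2] he obtains numerical upper bounds by projecting onto the residual of a regularized problem, viewed as an approximate eigenvector. This is the closest precedent for Part 2 below.

The two inequalities of the next lemma are not claimed as new. The lower one is in item 5, and the upper one can be deduced from the fixed point equation and Stewart's second bound. The contribution is their direct proof, in particular the construction with $\rho=\|r_0\|$.

### 4.2 Two-Sided Bound

**Lemma 4.1 (Bounds on the Optimal Backward Error)** *If $M(\|r_0\|,\|x\|)$ is nonsingular, then*

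$$\nu(\|r\|,\|x\|)\;\le\;\mu(x)\;\le\;\nu(\|r_0\|,\|x\|).$$

*Proof.* Let $\rho$ be $\|r\|$ or $\|r_0\|$. In either case $M=M(\rho,\|x\|)$ is positive definite, because $\|r\|\ge\|r_0\|$. Put $y=M^{-1}A^tr$ and $\nu=\nu(\rho,\|x\|)$. Then

$$\nu^2=y^tA^tr=y^tMy=\|x\|^2\|Ay\|^2+\rho^2\|y\|^2. \tag{8}$$

(Part 1.) Take $\rho=\|r\|$. Let $E$ be any backward error, with $S$ as in Lemma 3.1. Multiply (7) by $y^t$, and apply the Cauchy–Schwarz inequality with (5) and (8):

$$\begin{aligned}
\nu^2&=(Ay)^t(I-S)Ex-r^tSEy\\
&\le\|x\|\,\|Ay\|\,\|(I-S)E\|_F+\|r\|\,\|y\|\,\|SE\|_F\;\le\;\nu\,\|E\|_F .
\end{aligned}$$

Hence $\nu\le\mu(x)$.

(Part 2.) Take $\rho=\|r_0\|$, and let $s=r-\|x\|^2Ay$. The equation $My=A^tr$ says that $A^ts=\rho^2y$. Moreover $\|s\|\ge\rho$, because $s$ is the residual of $x+\|x\|^2y$ in (LS). The projection $S$ onto the span of $s$ therefore satisfies

$$\|SA\|_F\le\rho\,\|y\|.$$

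Indeed, the left side is $\|A^ts\|/\|s\|=\rho^2\|y\|/\|s\|$ if $s\ne0$, and it is zero otherwise. Now set

$$E=(I-S)Ayx^t-SA.$$

Then $S(A+E)=0$ and $(I-S)(r-Ex)=(I-S)s=0$, so $E$ is a backward error by Lemma 3.1. By (5) and (8),

$$\mu(x)^2\le\|E\|_F^2\le\|x\|^2\|Ay\|^2+\rho^2\|y\|^2=\nu^2. \qquad ∎$$

The perturbed matrix in Part 2 is $(I-S)(A+Ayx^t)$, so it is built from Stewart's two kinds of step. Adding $Ayx^t$ changes the residual of $x$ from $r$ to $s$. Applying $I-S$ then makes the columns orthogonal to $s$.

### 4.3 Asymptotic Size of Optimal Backward Error

**Theorem 4.2 (Asymptotic Size and Calculable Estimate)** *Suppose (LS) has a solution $x_0$ for which $M_0=\|r_0\|^2I+\|x_0\|^2A^tA$ is nonsingular.*

⇒ *Equation (1) holds at $x_0$, that is,*

$$\mu(x)\simeq\nu(\|r_0\|,\|x_0\|)\simeq\nu(\|r\|,\|x\|).$$

⇒ *Any two of these three quantities differ by $o(\|\delta x\|)$.*

*Proof.* Let $M$ be either $M(\|r\|,\|x\|)$ or $M(\|r_0\|,\|x\|)$. As $x\to x_0$, the matrix $M$ tends to $M_0$. Thus Lemma 4.1 applies near $x_0$, and $M^{-1}\to M_0^{-1}$. For every vector $g$,

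$$\big|g^tM^{-1}g-g^tM_0^{-1}g\big|\le\|M^{-1}-M_0^{-1}\|_2\,\|M_0\|_2\;g^tM_0^{-1}g .$$

With $g=A^tr$, this shows that both bounds in Lemma 4.1 asymptotically equal $\nu(\|r_0\|,\|x_0\|)$. So does $\mu(x)$, which lies between them.

The second conclusion follows because $\nu(\|r_0\|,\|x_0\|)=O(\|\delta x\|)$ by (3). ∎

## 5 Condition Numbers for Least Squares

### 5.1 Literature on Condition Numbers

A fuller history can be found in [7].

1. Björck (1967) [1] derived an error bound whose leading coefficient is the upper limit in (2). Wedin (1973) [16] obtained it from an exact identity for pseudoinverses. Equation (10) below is an identity of the same kind.

2. Geurts (1982) [2] found the Frobenius condition number, and Gratton (1996) [3] extended the formula to joint perturbations of $A$ and $b$. The usual derivation evaluates the norm of the derivative of $x(E)$.

3. Malyshev (2003) [12] and Grcar (2003) [6] determined the spectral condition number within $\sqrt2$. Reading condition numbers from backward errors is Grcar's idea. He justifies it by a general theorem that invokes the implicit function theorem twice.

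4. Grcar (2010) [7] derived both spectral limits together from the transposed Jacobian matrix and the nuclear norm of a matrix of rank two.

### 5.2 Condition Numbers

**Theorem 5.1 (Condition Numbers for LS)** *Suppose $A$ has full column rank and $b\ne0$. Let $\kappa_2=\|A\|_2/\sigma_{\min}$.*

⇒ *The absolute condition numbers satisfy (2).*

⇒ *If also $x_0\ne0$, then with $\tau=\|r_0\|/(\|x_0\|\,\sigma_{\min})$,*

$$\chi_F^{(\mathrm{rel})}=(\tau^2+1)^{1/2}\,\frac{\|A\|_F}{\sigma_{\min}},\qquad (\tau^2+1)^{1/2}\,\kappa_2\le\chi_2^{(\mathrm{rel})}\le(\tau+1)\,\kappa_2 .$$

⇒ *Each spectral upper bound is at most $\sqrt2$ times the corresponding lower bound.*

*Proof.* Since $b\ne0$, the vectors $r_0$ and $x_0$ are not both zero. Hence $M_0$ is nonsingular, and Lemma 4.1 applies near $x_0$. For $(\rho,\xi)\ne(0,0)$ let

$$c(\rho,\xi)=\left(\frac{\rho^2}{\sigma_{\min}^4}+\frac{\xi^2}{\sigma_{\min}^2}\right)^{1/2},\qquad c_0=c(\|r_0\|,\|x_0\|)>0 .$$

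By (3), $\nu(\rho,\xi)=\|M(\rho,\xi)^{-1/2}A^tA\,\delta x\|$. The symmetric matrix acting on $\delta x$ has the eigenvalues $(\rho^2/\sigma_i^4+\xi^2/\sigma_i^2)^{-1/2}$, where the $\sigma_i$ are the singular values of $A$. The least of them is $1/c(\rho,\xi)$, and it belongs to a unit right singular vector $v$ for $\sigma_{\min}$. Therefore

$$\|\delta x\|\le c(\rho,\xi)\,\nu(\rho,\xi),\quad\text{with equality when }\delta x\text{ is a multiple of }v. \tag{9}$$

(Part 1.) Let $x=x(E)$ with $E$ small. The lower bound of Lemma 4.1 and (9) give

$$\|\delta x\|\le c(\|r\|,\|x\|)\,\|E\|_F .$$

Letting $E\to0$ shows that $\chi_F\le c_0$.

(Part 2.) Let $x=x_0+hv$ with $h\ne0$ small. The upper bound of Lemma 4.1 and the equality in (9) give a backward error $E$ with

$$\|\delta x\|\ge c(\|r_0\|,\|x\|)\,\|E\|_F .$$

Here $E\ne0$ because $x\ne x_0$. The inequality forces $E\to0$ as $h\to0$, so $x=x(E)$ for small $h$. Hence $\chi_F\ge c_0$.

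(Part 3.) Since $\|E\|_2\le\|E\|_F$, the definitions give $\chi_F\le\chi_2$. For the upper limit, let $x=x(E)$ and combine (3) with (7):

$$\delta x=(A^tA)^{-1}E^tSr-(A^tA)^{-1}A^t(I-S)Ex. \tag{10}$$

Because $\|(A^tA)^{-1}\|_2=\sigma_{\min}^{-2}$ and $\|(A^tA)^{-1}A^t\|_2=\sigma_{\min}^{-1}$,

$$\|\delta x\|\le\left(\frac{\|r\|}{\sigma_{\min}^2}+\frac{\|x\|}{\sigma_{\min}}\right)\|E\|_2 .$$

Letting $E\to0$ completes the proof of (2).

Multiplying by $\|A\|_p/\|x_0\|$ gives the relative formulas. The last conclusion is the inequality $\alpha+\beta\le\sqrt2\,(\alpha^2+\beta^2)^{1/2}$. ∎

## 6 Conclusion

Theorems 4.2 and 5.1 contain Theorems 4.2, 4.4, and 5.1 of [6], with no added hypotheses. Table 1 lists what the different arguments require.

Table 1: *Tools used in proofs of the sensitivity formulas.*

| source | result | tools beyond the normal equations and norm inequalities |
|---|---|---|
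| Grcar [6] | (1), (2) | sensitivity of metric projections, implicit function theorem, an $n\times mn$ Jacobian matrix, earlier spectral bounds |
| later backward error analyses [4] [9] [10] | (1) | exact characterization of $\mu$ from [14] [15], then a further comparison with $\nu$ |
| Geurts [2], Gratton [3] | $\chi_F$ | derivative of the solution and its operator norm |
| Grcar [7] | limits for $\chi_2$ | Jacobian matrix, dual norms, nuclear norm formula |
| this paper | (1), (2) | identity (7) and the matrix $(I-S)Ayx^t-SA$ |

The main saving is in (1), where the minimization that defines $\mu$ is neither solved nor linearized. For (2) alone the saving is smaller, since differentiating the normal equations already leads to a brief proof. Here that separate calculation is unnecessary, because the two halves of Lemma 4.1 are also the two inequalities that determine $\chi_F$.

The longer arguments establish some things that this one does not. Among them are the exact value of $\mu$, the factor $\sqrt2$ of [4] for $x$ far from $x_0$, and Grcar's theory for problems other than least squares.

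## Nomenclature

| symbol | meaning |
|---|---|
| $E$ | perturbation of $A$ |
| $M(\rho,\xi)$, $M_0$ | $\rho^2I+\xi^2A^tA$, and its value at $(\Vert r_0\Vert,\Vert x_0\Vert)$ |
| $\mu(x)$ | Frobenius norm of the optimal backward error |
| $\nu(\rho,\xi)$ | norm of $M(\rho,\xi)^{-1/2}A^tr$ |
| $r$, $r_0$ | residuals of $x$ and $x_0$ in the unperturbed problem |
| $S$ | orthogonal projection in (6) |
| $\chi_F$, $\chi_2$ | absolute Frobenius and spectral condition numbers |
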